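\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\textbf{A Short Proof of Local Null Controllability for the
Parabolic-Elliptic Keller-Segel System}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Guo and Zhang: on a smooth bounded
domain of any dimension, the parabolic-elliptic Keller-Segel system can be
driven to zero in time $T$ by a bounded control acting on a given nonempty
open subset, provided that the $L^\infty$ norm of the initial value is at
most $e^{-c_1(1+T+1/T)}$. The control is given by a formula, and the proof
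is one induction performed directly on the nonlinear system. It rests on the
spectral inequality for the Neumann Laplacian and on standard facts about
the heat equation. No null controllability theorem for a linear equation is
needed.
\end{abstract}

\section{Introduction and main result}

Let $\Omega\subset\mathbb{R}^N$, $N\ge1$, be a bounded connected open set
with smooth boundary, let $\omega\subset\Omega$ be open and nonempty, and
let $T>0$. The subject of this paper is the controlled system
\begin{equation}\label{e}
\begin{cases}
\partial_t u=\nabla\cdot(\nabla u-\chi u\nabla v)+\mathbf{1}_\omega f
 & \text{in } \Omega\times(0,T),\\
0=\Delta v-\gamma v+\delta u & \text{in } \Omega\times(0,T),\\
\partial_\nu u=\partial_\nu v=0 & \text{on } \partial\Omega\times(0,T),\\
u(\cdot,0)=u_0 & \text{in } \Omega.
\end{cases}
\end{equation}
Here $\chi,\gamma,\delta$ are positive constants, $\nu$ is the exterior unit
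normal, $\mathbf{1}_\omega$ is the indicator function of $\omega$, and $f$
is the control. All functions are real valued, with no restriction on their
sign.

\bigskip

For $f=0$, system \eqref{e} is a form of the model of Keller and Segel
\cite{keller}, in which cells of density $u$ move up the gradient of a
chemical of concentration $v$ that they themselves secrete. Large solutions
can blow up when $N\ge2$; see the survey \cite{horstmann}. It is therefore
natural to ask for \textit{local null controllability at time $T$}: for
every sufficiently small $u_0$, some control should produce a solution with
$u(\cdot,T)=0$.

\bigskip

Guo and Zhang \cite{gz} proved this property, with bounded controls and with
a smallness condition that is explicit in $T$. They freeze the drift
$\chi\nabla v$ and derive an observability inequality for the resulting
linear equation from the Carleman estimate of \cite{fursikov}. A penalized
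optimal control problem gives a null control, an $L^p$ bootstrap shows that
it is bounded, and a De Giorgi iteration bounds the state. Compactness and
Kakutani's theorem then lead back to \eqref{e}. The recent paper \cite{bapu}
on a related boundary control problem also uses a Carleman estimate and a
set-valued fixed point. For other parabolic-elliptic systems and for the
fully parabolic model, see \cite{fernandez} and \cite{chaves}, respectively.

\bigskip

General methods now offer a shorter route, in two stages. One first proves
that the heat equation is null controllable at cost $e^{C/T}$, for example
by the iteration of Lebeau and Robbiano \cite{lr,miller}, which alternately
cancels the low modes and lets the high modes decay. A second infinite
iteration then transfers this result to the nonlinear system. This can be
the source term method of Liu, Takahashi and Tucsnak \cite{ltt} (see
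\cite{lebalch} for an $L^\infty$ version), or a repeated use of linear null
controls, each leaving a quadratic error, as in the work of
Alabau-Boussouira, Cannarsa and Urbani \cite{acu}. Marbach \cite{marbach}
gives an abstract formulation of each stage; see \cite{hs} for an
application. Another approach is due to Xiang \cite{xiang}, who treats the
two-dimensional Navier-Stokes equations with a single iteration based on a
spectral inequality. His basic step is a rapid stabilization theorem in
$L^2$, proved with a frequency-dependent Lyapunov function for a closed-loop
system.

\bigskip

Our proof starts from the following observation. In the second stage there
is no point in steering the heat equation exactly to zero, because the drift
leaves an error anyway. It is enough to make the linear remainder as small
as that error, and \emph{one} Lebeau-Robbiano step, with an explicit
control, already does so. The first iteration thus disappears, and no
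observability inequality, weighted space, Lyapunov function or compactness
argument takes its place. The only fixed point is the contraction that
solves the Cauchy problem for a known control. The use of low modes and
dissipation comes from \cite{lr,miller}, and the iteration of a quadratic
error from \cite{acu}; the closest works in method are \cite{marbach,xiang}.
What we add is the merging of these ideas into one short induction in
$L^\infty$.

Three classical results are quoted, each stated where it is used: the
smoothing estimates for the Neumann heat semigroup, Lions' existence theorem
for the linear heat equation, and the spectral inequality. The last one
replaces the parabolic Carleman estimate quoted in \cite{gz}. It concerns
only finite sums of eigenfunctions, and involves neither time, nor a
control, nor a drift.

\bigskip

We write $Q=\Omega\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. The norm of
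$L^p(\Omega)$ is $|\cdot|_p$, the scalar product of $L^2(\Omega)$ is
$(\cdot,\cdot)$, and $\|\cdot\|_\infty$ is the $L^\infty$ norm on the
space-time cylinder under consideration. The pairing of $H^1(\Omega)^*$ with
$H^1(\Omega)$ is $\langle\cdot,\cdot\rangle$. Elements of
\[
W(0,T)=\{w\in L^2(0,T;H^1(\Omega)) :
\partial_t w\in L^2(0,T;H^1(\Omega)^*)\}
\]
are identified with their representatives in $C([0,T];L^2(\Omega))$. The
letter $C$ denotes positive constants that depend at most on
$\Omega,\omega,\chi,\gamma,\delta$, and the same is true of the named
constants $A,b,c,c_0,c_1$. Solutions are understood as in \cite{gz}.

\begin{definition}\label{def}
A \textit{weak solution} of \eqref{e} is a pair
$u\in W(0,T)\cap L^\infty(Q)$, $v\in L^2(0,T;H^1(\Omega))\cap L^\infty(Q)$
such that $u(0)=u_0$ and, for all $\varphi\in L^2(0,T;H^1(\Omega))$,
\begin{gather*}
\int_0^T\big[\langle\partial_t u,\varphi\rangle
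+(\nabla u-\chi u\nabla v,\nabla\varphi)
-(\mathbf{1}_\omega f,\varphi)\big]\,dt=0,\\
\int_0^T\big[(\nabla v,\nabla\varphi)+(\gamma v-\delta u,\varphi)\big]\,dt=0.
\end{gather*}
\end{definition}

The main result reads as follows.

\begin{theorem}\label{main}
There is a constant $c_1=c_1(\Omega,\omega,\chi,\gamma,\delta)>0$ with the
following property. Let $T>0$ and $T_*=\min\{T,1\}$. If
\begin{equation}\label{small}
|u_0|_\infty\le e^{-c_1/T_*},
\end{equation}
then there is a control $f\in L^\infty(Q_\omega)$, with
$\|\mathbf{1}_\omega f\|_\infty\le e^{c_1/T_*}|u_0|_\infty$, for which
\eqref{e} has a weak solution satisfying
\[
u\in C([0,T];L^2(\Omega))\cap L^\infty(Q),\qquad
v\in L^2(0,T;H^1(\Omega))\cap L^\infty(Q),
\]
and $u(\cdot,T)=0$ almost everywhere in $\Omega$.
\end{theorem}

\begin{remark}
Since $1/T_*\le 1+T+1/T$, condition \eqref{small} holds whenever
$|u_0|_\infty\le e^{-c_1(1+T+1/T)}$. Hence Theorem \ref{main} contains
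\cite[Theorem 1.1]{gz}, including its dependence on $T$. The auxiliary
result of \cite{gz} on linear equations with an arbitrary bounded drift is
neither used nor reproved here.
\end{remark}

Section 2 contains the $L^\infty$ bounds for the linear equations. In
section 3 we write down a control that makes the solution of the heat
equation small. Section 4 applies this control repeatedly to \eqref{e}.

\section{Bounds for linear equations}

Let $\Delta$ be the Neumann Laplacian in $\Omega$ and $S(t)=e^{t\Delta}$. We
use the standard estimates
\begin{gather}
|S(t)\varphi|_p\le|\varphi|_p,\qquad
|\nabla S(t)\varphi|_p\le Ct^{-1/2}|\varphi|_p
\qquad(t>0,\ p=1,\infty),\label{grad}\\
|S(t)\varphi|_\infty\le Ct^{-N/4}|\varphi|_2\qquad(0<t\le1).\label{smooth}
\end{gather}
See \cite{davies} and \cite[Lemma 1.3]{winkler}. The gradient estimate also
follows by integrating the Gaussian bound in \cite[Theorem 1.1]{wangyan}.

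The solution of $0=\Delta v-\gamma v+\delta\eta$, $\partial_\nu v=0$, is
given by the resolvent formula
\[
v=R\eta:=\delta\int_0^\infty e^{-\gamma t}S(t)\eta\,dt .
\]
The operator $R$ is bounded from $L^2(\Omega)$ to $H^1(\Omega)$, and
integrating \eqref{grad} gives
\begin{equation}\label{ell}
|R\eta|_\infty+|\nabla R\eta|_\infty\le C|\eta|_\infty .
\end{equation}

We turn to the heat equation with a source in divergence form,
\begin{equation}\label{lin}
\begin{cases}
\partial_t w=\nabla\cdot(\nabla w-F)+g & \text{in }\Omega\times(0,\tau),\\
(\nabla w-F)\cdot\nu=0 & \text{on }\partial\Omega\times(0,\tau),\\
w(0)=a & \text{in }\Omega .
\end{cases}
\end{equation}
By Lions' theorem \cite[Chapter 3]{lions}, for any $\tau>0$ and any square
integrable $a,F,g$, this problem has a unique weak solution. That is, there
is exactly one $w\in W(0,\tau)$ such that $w(0)=a$ and, for almost every
$t$,
\[
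\langle\partial_t w,\varphi\rangle+(\nabla w-F,\nabla\varphi)=(g,\varphi)
\qquad\text{for all }\varphi\in H^1(\Omega).
\]

\begin{proposition}\label{bound}
If $0<\tau\le1$ and $a,F,g$ are bounded, then the solution of \eqref{lin}
satisfies
\[
|w(t)|_\infty\le|a|_\infty+\|g\|_\infty+C\|F\|_\infty
\qquad\text{for every }t\in[0,\tau].
\]
\end{proposition}

\begin{proof}
Let $\varphi$ be a finite sum of Neumann eigenfunctions. Testing the
equation at time $s$ with $S(t-s)\varphi$ and integrating over $(0,t)$, we
find
\[
(w(t),\varphi)=(a,S(t)\varphi)+\int_0^t\big[(g(s),S(t-s)\varphi)
+(F(s),\nabla S(t-s)\varphi)\big]\,ds .
\]
By \eqref{grad} with $p=1$, this gives
$|(w(t),\varphi)|\le(|a|_\infty+\|g\|_\infty+C\|F\|_\infty)|\varphi|_1$. The
inequality extends by density to all $\varphi\in L^2(\Omega)$, which proves
the claim.
\end{proof}

\section{An explicit control for the heat equation}

This section deals with the equation without drift,
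\begin{equation}\label{heat}
\begin{cases}
\partial_t y=\Delta y+\mathbf{1}_\omega f & \text{in }\Omega\times(0,\tau),\\
\partial_\nu y=0 & \text{on }\partial\Omega\times(0,\tau),\\
y(0)=a & \text{in }\Omega .
\end{cases}
\end{equation}
We show that, for large $M$, a control of relative size $M$ reduces the
state by a factor $M^4$.

\begin{proposition}\label{step}
There is $c_0>0$ such that, whenever $0<\tau\le1$, $M\ge e^{c_0/\tau}$ and
$a\in L^\infty(\Omega)$, some $f\in L^\infty(\Omega\times(0,\tau))$ and the
corresponding solution of \eqref{heat} satisfy
\begin{equation}\label{linstep}
\|f\|_\infty+\|y\|_\infty\le M|a|_\infty,\qquad
|y(\tau)|_\infty\le M^{-4}|a|_\infty .
\end{equation}
\end{proposition}

Let $E_\mu$ be the finite-dimensional space spanned by the eigenfunctions of
$-\Delta$ with eigenvalue at most $\mu^2$. The proof uses the spectral
inequality, which goes back to \cite{lr,jl}. For Neumann conditions, see
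\cite{lu} or \cite[Theorem 1]{bm}.

\begin{lemma}\label{spectral}
There is $C=C(\Omega,\omega)$ such that
\[
|\varphi|_2^2\le e^{C\mu}\int_\omega\varphi^2\,dx
\qquad\text{for all }\mu\ge1\text{ and }\varphi\in E_\mu .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Proposition \ref{step}}]
Put $h=\tau/3$ and let $\mu\ge1/h$, to be chosen at the end. Constants and
fixed powers of $\mu$ or $1/h$ are then bounded by $e^{C\mu}$.

Let $P$ be the orthogonal projection of $L^2(\Omega)$ onto $E_\mu$, and
define $G:E_\mu\to E_\mu$ by $G\varphi=P(\mathbf{1}_\omega\varphi)$. Since
$(G\varphi,\varphi)=\int_\omega\varphi^2\,dx$, Lemma \ref{spectral} shows
that $G$ is invertible, with $|G^{-1}\varphi|_2\le e^{C\mu}|\varphi|_2$. We
take
\begin{equation}\label{control}
f(t)=-\frac1h\,G^{-1}S(t)Pa\quad\text{for }0<t<h,\qquad
f(t)=0\quad\text{for }h\le t<\tau .
\end{equation}
Every $\varphi\in E_\mu$ equals $S(\mu^{-2})\psi$ for some $\psi\in E_\mu$
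with $|\psi|_2\le e|\varphi|_2$, so \eqref{smooth} gives
$|\varphi|_\infty\le C\mu^{N/2}|\varphi|_2$. Applying this to $f(t)$ and
then using Proposition \ref{bound}, we get
\begin{equation}\label{cost}
\|f\|_\infty+\sup_{0\le t\le\tau}|y(t)|_\infty\le e^{C\mu}|a|_\infty .
\end{equation}

As $P$ commutes with $S(t)$, Duhamel's formula yields
\[
Py(h)=S(h)Pa+\int_0^hS(h-t)Gf(t)\,dt
=S(h)Pa-\frac1h\int_0^hS(h)Pa\,dt=0 .
\]
Thus $y(h)$ contains only modes with eigenvalue larger than $\mu^2$, and it
evolves freely after time $h$. By \eqref{smooth} and \eqref{cost},
\begin{equation}\label{decay}
|y(3h)|_\infty\le Ch^{-N/4}|y(2h)|_2
\le Ch^{-N/4}e^{-\mu^2h}|y(h)|_2
\le e^{C\mu-\mu^2h}|a|_\infty .
\end{equation}

Let $A\ge1$ bound the constants in the exponents of \eqref{cost} and
\eqref{decay}; it does not depend on $h$ or $\mu$. Set $c_0=15A^2$ and
choose $\mu$ so that $e^{A\mu}=M$. The assumption $M\ge e^{c_0/\tau}$ means
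that $\mu h\ge5A$. In particular $\mu\ge1/h$, as required, and
$e^{A\mu-\mu^2h}\le e^{-4A\mu}=M^{-4}$. Hence \eqref{cost} and \eqref{decay}
give \eqref{linstep}.
\end{proof}

\section{Proof of Theorem \ref{main}}

Let $0<\tau\le1$. For $\xi,\eta\in L^\infty(\Omega\times(0,\tau))$, denote
by $B(\xi,\eta)$ the solution of \eqref{lin} with $a=0$, $g=0$ and
$F=\chi\xi\nabla R\eta$. The map $B$ is bilinear. By \eqref{ell} and
Proposition \ref{bound}, there is $b>0$, independent of $\tau$, such that
\begin{equation}\label{bil}
|B(\xi,\eta)(t)|_\infty\le b\|\xi\|_\infty\|\eta\|_\infty
\qquad\text{for every }t\in[0,\tau].
\end{equation}
We fix $c=\max\{c_0,\log(1+8b)\}$ and $c_1=18c$.

\medskip

\noindent\textit{Step 1. One time interval.}
Let $M=e^{c/\tau}$ and $|a|_\infty\le M^{-6}$. Take $f$ and $y$ from
Proposition \ref{step}. We claim that system \eqref{e}, with this control
and with initial value $a$, has a weak solution $(u,Ru)$ on $(0,\tau)$, and
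that
\begin{equation}\label{nonstep}
\|f\|_\infty\le M|a|_\infty,\qquad
\|u\|_\infty\le2M|a|_\infty,\qquad
|u(\tau)|_\infty\le M^{-3}|a|_\infty .
\end{equation}

Put $r=M|a|_\infty$. Then $\|y\|_\infty\le r$, and $8br\le8bM^{-5}\le1$
because $M\ge1+8b$. On the ball $\|\xi\|_\infty\le2r$, estimate \eqref{bil}
shows that the map $\xi\mapsto y+B(\xi,\xi)$ is bounded by $r+4br^2\le2r$
and has Lipschitz constant at most $4br\le1/2$. So it has a fixed point
$u=y+B(u,u)$ in this ball. By the definitions of $y$ and $B$, the function
$u$ belongs to $W(0,\tau)$, and $(u,Ru)$ is a weak solution. Finally,
\eqref{linstep} and \eqref{bil} give
\[
|u(\tau)|_\infty\le M^{-4}|a|_\infty+4bM^2|a|_\infty^2
\le(1+4b)M^{-4}|a|_\infty\le M^{-3}|a|_\infty .
\]
This proves \eqref{nonstep}.

\medskip

\noindent\textit{Step 2. Induction.}
For $k\ge0$, set
\[
t_k=T_*\big(1-(2/3)^k\big),\qquad
\tau_k=t_{k+1}-t_k=\tfrac13T_*(2/3)^k,\qquad M_k=e^{c/\tau_k}.
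\]
Then $M_{k+1}=M_k^{3/2}$, and \eqref{small} says exactly that $a_0=u_0$
satisfies $|a_0|_\infty\le M_0^{-6}$. Suppose that
$|a_k|_\infty\le M_k^{-6}$. Step 1, translated in time, defines $f$ and $u$
on $[t_k,t_{k+1}]$ with $u(t_k)=a_k$. The new state $a_{k+1}=u(t_{k+1})$
satisfies
\[
|a_{k+1}|_\infty\le M_k^{-3}|a_k|_\infty\le M_k^{-9}=M_{k+1}^{-6}.
\]
The construction therefore continues for all $k$, and $|a_k|_\infty\to0$.
The first of these inequalities also shows that $M_k|a_k|_\infty$ is
nonincreasing. By \eqref{nonstep}, we thus have on $\Omega\times(0,T_*)$
\[
\|f\|_\infty\le M_0|u_0|_\infty\le e^{c_1/T_*}|u_0|_\infty,\qquad
\|u\|_\infty\le2M_0|u_0|_\infty .
\]

\medskip

\noindent\textit{Step 3. The solution on $[0,T]$.}
Extend $u$ and $f$ by zero to $[T_*,T]$ and put $v=Ru$. By \eqref{ell}, both
$v$ and $\nabla v$ are bounded in $Q$. Let $w\in W(0,T)$ solve \eqref{lin}
on $(0,T)$ with the bounded data $a=u_0$, $F=\chi u\nabla v$ and
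$g=\mathbf{1}_\omega f$. Uniqueness for \eqref{lin}, applied on the
intervals $[t_k,t_{k+1}]$ in turn, gives $w=u$ on $[0,T_*)$. Since $w$ is
continuous with values in $L^2(\Omega)$, we get $w(T_*)=\lim_k a_k=0$. The
data $F$ and $g$ vanish after $T_*$, so $w=0=u$ on $[T_*,T]$ as well.

Hence $u=w\in W(0,T)\subset C([0,T];L^2(\Omega))$, the pair $(u,v)$ is a
weak solution of \eqref{e}, and $u(T)=0$. The theorem is proved.
\hfill$\Box$

\begin{remark}
The openness of $\omega$ was used only in Lemma \ref{spectral}. By
\cite[Theorem 1]{bm}, that lemma holds for every measurable
$\omega\subset\Omega$ of positive measure, and so Theorem \ref{main} does
too. Note also that $v=Ru$ belongs to $C([0,T];H^1(\Omega))$ and vanishes at
time $T$.
\end{remark}

\end{document}
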